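\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Twl}{T_{wl}}
\newcommand{\Twlr}{T_{wlr}}
\newcommand{\numstr}{\mathit{numstr}}
\newcommand{\len}{\mathit{len}}
\newcommand{\cc}{\mathrm{cc}}
\numberwithin{equation}{section}
\begin{document}

\title{The Relations Existentially Expressible by\\ Word Equations with Length Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Word equations with length constraints were recently shown to express every recursively enumerable relation on numbers. We determine which relations on \emph{strings} they express. Formulas are existential throughout, and the alphabet is finite with at least two letters.

The answer uses the \emph{width} of a word, which is the size of its smallest suffixient set. First, we prove that a word determined by $s$ substring equations and letter assignments has width $O(s^4)$, however long it is. Second, we deduce that a relation is expressible if and only if it is recursively enumerable and is a union of cells of bounded width. A cell consists of all instances of a pattern whose variables have prescribed lengths. A parallel theorem holds with regular constraints. Third, we show that string-number conversion, restricted to a set $L$ of binary numerals, is expressible exactly when $L$ is recursively enumerable and has bounded width. Unrestricted conversion is therefore not expressible, although the power predicate is. This answers a question of Ganesh and Berzish. Fourth, the set of prefixes of a recurrent infinite word is expressible if and only if the word is computable and eventually dendric.
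\end{abstract}

\section{Introduction}

Word equations, linear arithmetic over lengths and regular membership form the core of the input language of string solvers. Other operations of programming languages are translated into this core when possible, and need reasoning procedures of their own otherwise. It is therefore natural to ask what the core can express. For word equations alone the question goes back to B\"uchi and Senger~\cite{BS} and to Karhum\"aki, Mignosi and Plandowski~\cite{KMP}. Day, Ganesh, Grewal and Manea~\cite{DGGM} studied it in the presence of length and regular constraints.

Ganesh and Berzish~\cite{GB} considered the predicate $\numstr(i,x)$, which says that $x$ is a binary numeral for the number $i$. They proved that adding it to word equations with length constraints gives an undecidable theory, because it defines the power predicate $\pi(p,x,y)\iff p=x\cdot 2^y$. They asked whether $\numstr$ can be expressed by word equations and length alone, and suggested that it can if and only if $\pi$ can.

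The numerical half of this question has now been settled. Word equations with length constraints are undecidable~\cite{Gambhir,MS}, and they express every recursively enumerable (r.e.) relation on numbers~\cite{MS}, including $\pi$. These results describe the lengths of solutions. The subject of this paper is the letters of solutions.

\subsection{Problem Statement}

Write $\Twl$ for the existential theory of word equations with linear arithmetic over length, and $\Twlr$ for its extension by regular membership. We address three questions.

\begin{enumerate}
\item Which relations on strings and numbers are expressible in $\Twl$, and which in $\Twlr$? We look for a criterion that does not mention equations, as the Davis--Putnam--Robinson--Matiyasevich theorem provides for Diophantine sets.
\item Is $\numstr$ expressible? If not, on which sets of numerals is it expressible?
\item Which infinite words can be specified by a formula, in the sense that the formula defines their set of prefixes?
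\end{enumerate}

\subsection{Contributions in Detail}

A factor $u$ of a word $w$ is \emph{right special} if it is followed in $w$ by two different letters. A \emph{right extension} is a factor $ua$, where $a$ is a letter and $u$ is empty or right special. The \emph{width} $\chi(w)$ is the number of right extensions that are not proper suffixes of other right extensions. Up to conventions about end markers, this is the size of a smallest suffixient set~\cite{DGLMP,NRU}.

\begin{enumerate}
\item Let $s(w)$ be the least number of substring equations and letter assignments that determine $w$. We prove that $\chi(w)=O(s(w)^4)$, with an absolute constant. The reverse bound $s(w)=O(\chi(w))$ is due to Shibata and Bannai~\cite{SB}. The earlier upper bounds on $\chi$ in terms of $s$ that we know of grow with $|w|$. Removing this dependence is the main technical step. (Section~\ref{sec:width})

\item We characterize the relations expressible in $\Twl$ and in $\Twlr$. They are the r.e.\ relations that are unions of cells of bounded width. Sufficiency uses the definability of multiplication from~\cite{MS}. Necessity does not, and the condition on cells remains necessary when arbitrary predicates on numbers are allowed. (Section~\ref{sec:char})

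\item We prove that the restriction of $\numstr$ to a set $L$ of numerals is expressible, in either theory, if and only if $L$ is r.e.\ and has bounded width. In particular $\numstr$ is not expressible, and the equivalence suggested in~\cite{GB} fails for existential formulas. (Section~\ref{sec:numstr})

\item We prove that the set of prefixes of an infinite word is expressible, in either theory, if and only if the word is computable and its right special factors are suffixes of finitely many left-infinite words. For recurrent words the second condition means that the word is eventually dendric. Every computable Sturmian word is thus expressible, and the Thue--Morse word is not. (Section~\ref{sec:infinite})
\end{enumerate}

Section~\ref{sec:prelim} fixes notation. The four results follow in the order above. Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:concl} lists open problems.

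\section{Preliminaries}
\label{sec:prelim}

\subsection{The Theories $\Twl$ and $\Twlr$}

Fix a finite alphabet $\Sigma\supseteq\{0,1\}$. String variables range over $\Sigma^*$ and numeric variables over $\N$. The atoms of $\Twl$ are equations between concatenations of string variables and letters, and linear equations and inequalities in numeric variables and lengths $\len(X)$. The theory $\Twlr$ also has atoms $X\in A$ for regular languages $A$.

\begin{definition}
A relation $R\subseteq(\Sigma^*)^r\times\N^d$ is \textbf{expressible} in one of these theories if it is defined by a block of existential quantifiers followed by a Boolean combination of atoms.
\end{definition}

Every expressible relation is r.e. Mansutti and Starchak~\cite[Proposition~1.7 and Section~3]{MS} express the graph of multiplication in $\Twl$, over any alphabet with at least two letters. With the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Mat} this gives the following.

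\begin{theorem}[\cite{MS}]\label{thm:MS}
Every r.e.\ relation on $\N$, of any arity, is expressible in $\Twl$.
\end{theorem}

\subsection{Width}

Positions are numbered from $0$, and $w[i,j)$ is the factor of $w$ on positions $i,\dots,j-1$. The number of distinct letters of $w$ is $\sigma(w)$. An \emph{antichain} is a set of words none of which is a suffix of another.

Any two suffixes of one word are comparable, so $\chi(w)$ is the largest size of an antichain of right extensions of $w$. Hence
\begin{equation}\label{eq:mono}
\sigma(w)\le\chi(w),\qquad\text{and}\qquad \chi(v)\le\chi(w)\ \text{ for every factor $v$ of $w$.}
\end{equation}
A language has \emph{bounded width} if $\chi$ is bounded on it.

\subsection{Substring Equations}

A \emph{substring equation} of $w$ is a triple $(i,j,\ell)$ with $\ell\ge1$ and $w[i,i+\ell)=w[j,j+\ell)$. Its \emph{length} is $\ell$, and the two intervals are its \emph{sides}. For a set $E$ of such equations and $m\ge1$, let $\approx_m$ be the equivalence relation generated by the pairs
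\[
(i+y,\ j+y),\qquad (i,j,\ell)\in E,\quad 0\le y\le \ell-m .
\]
We identify an occurrence of a factor with its starting position. Thus $\approx_m$ relates only occurrences of the same factor of length $m$. Note that
\begin{equation}\label{eq:down}
i\approx_{m+1}j\quad\Longrightarrow\quad i\approx_m j\ \text{ and }\ i+1\approx_m j+1 .
\end{equation}

The set $E$ \emph{generates} $w$ if any two positions with the same letter are $\approx_1$-equivalent. Let $s(w)$ be $\sigma(w)$ plus the least size of a generating set. The first summand pays for naming the letter of each class. Clearly $s(w)\le|w|$. For every morphism $h$,
\begin{equation}\label{eq:morph}
s(h(w))\le s(w)+\sum_{a\text{ a letter of }w}s(h(a)).
\end{equation}
To see this, stretch the equations of $w$ along $h$, and apply a generating set of $h(a)$ to one copy of each $h(a)$. At most $\sum_a\sigma(h(a))$ classes remain, and equations of length one join those with equal letters.

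\section{Result 1: Substring Equations Bound the Width}
\label{sec:width}

\begin{theorem}\label{thm:width}
There is an absolute constant $C$ such that every finite word $w$, over any alphabet, satisfies
\[
s(w)\le 2\chi(w)+1\qquad\text{and}\qquad \chi(w)\le C\,s(w)^4 .
\]
\end{theorem}

\subsection{Proof Idea}

Call a factor disconnected if its occurrences split into two groups that share neither a preceding letter nor a following letter. The width is controlled by the disconnected factors. Those with lengths in one interval $[m,2m)$ contribute $O(s^2)$. This alone gives a bound with a factor $\log|w|$, so we must show that disconnected factors occur at few scales.

For this we compare the number of factors of length $m$ with an upper bound derived from the equations. A convexity argument shows that the difference, divided by $m-1$, never increases. Its integer part therefore changes only $O(s)$ times. While it is constant, nearly all coincidences between factors are explained by much longer coincidences. We show that this leaves only $O(s)$ scales with a disconnected factor between two changes.

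\subsection{The First Inequality}

The bound $s=O(\chi)$ is from~\cite{SB}. We include a proof for our conventions.

\begin{lemma}\label{lem:easy}
Every word $w$ is generated by at most $\chi(w)+1$ equations.
\end{lemma}

\begin{proof}
Choose at most $\chi(w)+2$ prefixes of $w$ as follows. For each suffix-maximal right extension $ua$, take a prefix that ends in $u$ and is followed by $a$. Take $w$ itself. If some nonempty suffix of $w$ occurs twice, take a proper prefix that ends in the longest such suffix. Sort these prefixes lexicographically by their reversals. For each two neighbours with a nonempty common suffix, write the equation given by their longest common suffix.

Call an occurrence of a nonempty word $u$ \emph{chosen} if it is a suffix of a chosen prefix. The chosen prefixes that end in $u$ are consecutive, so all chosen occurrences of $u$ are $\approx_{|u|}$-equivalent.

We show by downward induction on $|u|$ that all occurrences of $u$ are equivalent. Those followed by the same letter are equivalent by induction and~\eqref{eq:down}. This suffices unless $u$ is right special or is a suffix of $w$ that occurs twice. In those cases each letter that follows $u$ follows a chosen occurrence, and an occurrence followed by no letter is itself chosen. The case $|u|=1$ is the lemma. \qed
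\end{proof}

With~\eqref{eq:mono} this gives $s(w)\le2\chi(w)+1$.

\subsection{Disconnected Factors, Marks and Runs}

For the rest of the proof, fix a nonempty word $w$ and a smallest generating set $E$, whose equations have lengths $\ell_1,\dots,\ell_k$. Let $\$$ be a new letter, let $N=|w|+1$, and let $W$ be the two-sided infinite repetition of $w\$$. Factors and equations now refer to $W$. Occurrences are taken modulo $N$, so each $\approx_m$ is a relation on $\Z/N\Z$.

Let $p(m)$ be the number of factors of length $m$, and put
\[
K=k+p(1)=s(w)+1 .
\]
The function $p$ is nondecreasing. At most $p(m+1)-p(m)$ factors of length $m$ are right special. The same holds for left special factors, which are defined symmetrically. A factor containing $\$$ has one occurrence, so $p(m)=N$ for $m\ge N$. All constants in $O(\cdot)$ in this section are absolute.

Two occurrences of a nonempty factor $u$ are \emph{adjacent} if they are preceded by the same letter or followed by the same letter. Let $\cc(u)$ be the number of connected components of this graph. Call $u$ \emph{disconnected} if $\cc(u)>1$. In that case $|u|<N$. Put
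\[
\kappa=\sum_{u\neq\epsilon}\bigl(\cc(u)-1\bigr).
\]

\begin{lemma}\label{lem:kappa}
$\chi(w)\le2\kappa+\sigma(w)$.
\end{lemma}

\begin{proof}
For each $u$ choose $\cc(u)-1$ equations of length $|u|$ that join its components. Consider the relations $\approx_m$ of these $\kappa$ equations. By~\eqref{eq:down} and downward induction from $m=N$, all occurrences of a factor of length $m$ are $\approx_m$-equivalent.

Let $ua$ be a right extension of $w$ with $|u|=m\ge1$. A chain of generating pairs leads from an occurrence of $u$ followed by $a$ to one followed by another letter. Some pair $(i+y,j+y)$ in the chain has exactly one member followed by $a$. If this pair comes from the equation $(i,j,\ell)$, then $y=\ell-m$. So $ua$ is a suffix of $W[i,i+\ell+1)$ or of $W[j,j+\ell+1)$. An antichain contains at most one suffix of each of these $2\kappa$ words, and at most $\sigma(w)$ single letters. \qed
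\end{proof}

The next lemma is the usual construction of a string attractor~\cite{KP}.

\begin{lemma}\label{lem:marks}
There are at most $2K$ positions modulo $N$, called \emph{marks}, such that every nonempty factor has an occurrence containing a mark. In particular $p(m)\le2Km$ for $m\ge1$.
\end{lemma}

\begin{proof}
Mark the last position of each side of each equation of $E$, and one position for each letter. Suppose that no occurrence of $u$ contains a mark. An occurrence that starts in a side then lies inside that side, and is copied to an occurrence in the other side. So the set of occurrences of $u$ is closed under the relation $\approx_1$ of $E$. It therefore contains the marked position of the first letter of $u$, a contradiction. \qed
\end{proof}

We use the theorem of Fine and Wilf~\cite{FW} in the following form.
\begin{quote}
(FW) If $W$ has periods $\tau,\tau'\le c$ on two intervals that share at least $2c$ positions, then it has period $\gcd(\tau,\tau')$ on their union.
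\end{quote}
Let $1\le c<N$. A \emph{$c$-run} is an inclusion-maximal interval of length greater than $4c$ on which $W$ has a period at most $c$. It cannot contain $\$$, so it is finite. By (FW), two distinct $c$-runs share fewer than $2c$ positions. Also, an interval of length greater than $4c$ with period $\tau\le c$ lies in exactly one $c$-run, and that run has period $\tau$.

\begin{lemma}\label{lem:runs}
At most $4K$ different words are written on $c$-runs.
\end{lemma}

\begin{proof}
Take the word on a $c$-run together with its two neighbouring letters. It has an occurrence containing a mark $z$, and the middle part of this occurrence is again a $c$-run. That run contains $[z-2c,z-1]$ or $[z+1,z+2c]$. Each of these intervals lies in at most one $c$-run. \qed
\end{proof}

\subsection{The Contribution of One Scale}

\begin{lemma}\label{lem:scale}
For every $m\ge1$, $\ \sum_{m\le|u|<2m}(\cc(u)-1)=O(K^2)$.
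\end{lemma}

\begin{proof}
The number $\cc(u)$ is at most the number of letters that follow $u$. For $m<10$ the sum is thus at most $\sum_{j\le20}p(j)=O(K)$. For $m\ge N$ it is zero. Otherwise put $c=\lfloor m/5\rfloor$, so that $4c<m\le10c$.

\smallskip\noindent{\bf Factors with no period at most $c$.}
In each component of such a factor $u$, choose an occurrence that contains a mark when its two neighbouring letters are included. Pair the first chosen occurrence with each of the others. This gives $\cc(u)-1$ \emph{maximal pairs}, that is, pairs of occurrences with different preceding letters and different following letters. The two occurrences lie in $I=[z-2m,z+2m]$ and $I'=[z'-2m,z'+2m]$ for some marks $z,z'$. It suffices to show that fixed $z,z'$ admit $O(1)$ such pairs.

Call an interval of length $2c+1$ \emph{aperiodic} if $W$ has no period at most $c$ on it. By repeated use of (FW), the occurrence in $I$ contains an aperiodic interval. It also contains $[y,y+2c]$ for one of the $O(1)$ multiples $y$ of $c$ in $I$. Hence it contains the aperiodic interval with the least starting point $\ge y$, or the one with the greatest starting point $\le y$. This leaves $O(1)$ candidate intervals, which do not depend on $u$.

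Occurrences of the word on a candidate are more than $c$ apart, so $I'$ contains $O(1)$ of them. A candidate and its copy in $I'$ determine the maximal pair, by extending both to the first mismatch on each side.

\smallskip\noindent{\bf Factors with least period $\tau\le c$.}
At most $4K$ of these are words of $c$-runs, and each has at most $K$ components.

Let $u$ be any other such factor, and let $a,b$ be the letters for which $aub$ has period $\tau$. Each occurrence of $u$ lies properly inside its $c$-run, so it is preceded by $a$ or followed by $b$. Thus $\cc(u)\le2$. If $\cc(u)=2$, then $au$ and $ub$ occur and $aub$ does not. So $u$ is a proper suffix of the word $\rho$ of a $c$-run and a prefix of the word $\rho'$ of a $c$-run. Moreover $|\rho|\le|u|+\tau$, since otherwise $\rho$ would contain $aub$.

The pair $(\rho,\rho')$ determines $u$. Indeed, $\tau$ is the least period of $\rho$. The prefix of $\rho'$ of length $\tau$ is primitive, so its occurrences in $\rho$ are congruent modulo $\tau$. This fixes $|u|$ modulo $\tau$, and $|\rho|-\tau\le|u|<|\rho|$. By Lemma~\ref{lem:runs} there are at most $16K^2$ such factors. \qed
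\end{proof}

\subsection{Convexity and Phases}

\begin{lemma}\label{lem:convex}
For any set of equations of $W$, let $q(m)$ be the number of classes of $\approx_m$, and let $g(m)$ be the number of equations of length exactly $m$. Then for $m\ge1$,
\[
q(m+2)-2q(m+1)+q(m)\ge-g(m).
\]
\end{lemma}

\begin{proof}
Form a bipartite multigraph with a left and a right copy of each $\approx_{m+1}$-class. Each $\approx_{m+2}$-class gives one edge. If the class contains $i$, its edge joins the left copy of the class of $i$ to the right copy of the class of $i+1$. This is well defined by~\eqref{eq:down}. The graph has at least $2q(m+1)-q(m+2)$ components, and no isolated vertex.

Send each position $i$ to the component of the edge given by $i-1$. This map is onto. If $(i,j)$ is a generating pair of $\approx_m$ that comes from an equation longer than $m$, then $i\approx_{m+1}j$ or $i-1\approx_{m+1}j-1$. So $i$ and $j$ are sent to the same component. There are at most $g(m)$ other generating pairs. Hence there are at most $q(m)+g(m)$ components. \qed
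\end{proof}

Let $|v|\le t$. Two occurrences of $v$ form a \emph{$t$-link} if they lie at the same offset inside two occurrences of one factor of length $t$. Call $v$ \emph{$t$-coherent} if any two of its occurrences are joined by a chain of $t$-links.

\begin{lemma}\label{lem:phases}
The integers in $[2,N]$ can be partitioned into at most $2K$ intervals, called \emph{phases}, with the following property. If $[c,c']$ is a phase and $c\le m\le t\le c'$, then fewer than $c$ factors of length $m$ fail to be $t$-coherent.
\end{lemma}

\begin{proof}
For $t\ge2$, let $E_t$ consist of $E$ and all equations of $W$ of length at least $t$. Let $q_t(m)$ count its $\approx_m$-classes. Then $q_t(m)\ge p(m)$, with equality for $m=1$ and for $m\ge t$. Define
\[
\psi(m)=p(1)+\sum_{i=1}^k\min(m-1,\ell_i),\qquad e_t=\psi-q_t,\qquad e=\psi-p .
\]
We have $\psi(m+2)-2\psi(m+1)+\psi(m)=-|\{i:\ell_i=m\}|$. By Lemma~\ref{lem:convex}, applied for $m<t$, the function $e_t$ is concave on $\{1,\dots,t+1\}$. It vanishes at $1$ and agrees with $e$ at $t$ and $t+1$. Therefore
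\[
\alpha(t)=\frac{e(t)}{t-1}\qquad(t\ge2)
\]
is nonincreasing. Since $e$ is eventually constant, $\alpha$ tends to $0$. Also $\alpha(2)=p(1)+k-p(2)\le k$. So $0\le\alpha\le k$.

The inequality $\alpha(t+1)\le\alpha(t)$ reads $e(t+1)-e(t)\le\alpha(t)$. Its left side is an integer, so
\begin{equation}\label{eq:floor}
e(t+1)-e(t)\le\lfloor\alpha(t)\rfloor .
\end{equation}

Cut $[2,N]$ between $t$ and $t+1$ whenever $\lfloor\alpha(t)\rfloor\ne\lfloor\alpha(t+1)\rfloor$ or $t$ is one of the $\ell_i$. This gives at most $2k+1\le2K$ phases. Let $\lfloor\alpha\rfloor=a$ on the phase $[c,c']$, and let $c\le m\le t\le c'$. By~\eqref{eq:floor},
\[
e(m)\le e(c)+a(m-c)<(a+1)(c-1)+a(m-c)<a(m-1)+c .
\]
By concavity, $e_t(m)\ge(m-1)\alpha(t)\ge a(m-1)$. Subtracting gives
\[
q_t(m)-p(m)=e(m)-e_t(m)<c .
\]
So fewer than $c$ factors of length $m$ have occurrences in more than one class of $E_t$.

Finally, no $\ell_i$ lies in $[c,c')$. Every equation of $E_t$ of length at least $m$ thus has length at least $t$, and every generating pair of $\approx_m$ is a $t$-link. \qed
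\end{proof}

\subsection{Few Scales Contribute}

A \emph{scale} is an interval $[2^j,2^{j+1})$ with $j\in\N$.

\begin{lemma}\label{lem:few}
The lengths of disconnected factors that lie in one phase meet $O(K)$ scales.
\end{lemma}

\begin{proof}
Let the phase be $[c,c']$. We may assume $c'\ge2c$. Since $p(c'+1)\le2K(c'+1)$, there is an integer $t\in[c'/2,c']$ with $p(t+1)-p(t)\le4K$. So at most $4K$ factors of length $t$ are right special, and at most $4K$ are left special.

The intervals $[c,6c)$ and $[t,c']$ meet $O(1)$ scales. Let $u$ be disconnected, of length $m$ with $6c\le m<t$. We show that $m$ is within $2c$ of one of $O(K)$ numbers that depend only on the phase and on $t$. Each of these numbers accounts for at most two scales, so this proves the lemma.

Consider the factors of $u$ of length $m-c$ at offsets $0,\dots,c$.

\smallskip\noindent{\bf Case 1: two of them are equal.}
Then $u$ has a factor $f$ of length at least $m-c>4c$ with a period $\tau\le c$. We claim that some $c$-run has length in $[m-c,m+c]$. By Lemma~\ref{lem:runs} this settles the case.

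Suppose not. In each occurrence of $u$, the $c$-run through the copy of $f$ then has length greater than $m+c$. So it includes the position just before $u$ or the position just after $u$. All occurrences of the first kind are preceded by one letter $a$, and all those of the second kind are followed by one letter $b$.

Both kinds exist, since $u$ is disconnected. Hence $aub$ is a factor of the two-sided $\tau$-periodic extension of $f$. A factor of that extension of length at least $m+c+1\ge|aub|+\tau-1$ contains $aub$. So $aub$ occurs in $W$, and it gives an occurrence of $u$ adjacent to all the others. This is a contradiction.

\smallskip\noindent{\bf Case 2: they are distinct.}
By Lemma~\ref{lem:phases} one of them, $v$, is $t$-coherent. Write $u=x_0vy_0$, where $|x_0|+|y_0|=c$. The \emph{context} of an occurrence of $v$ is the pair $(x,y)$ formed by the $|x_0|+1$ letters before it and the $|y_0|+1$ letters after it. A $t$-link between occurrences of $v$ is a \emph{right link} if it changes $y$, and a \emph{left link} if it changes $x$.

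Consider a right link, and let $d\le|y_0|$ be the length of the longest common prefix of its two words $y$. The $t$ letters before the mismatch agree, and they form a right special factor $r$. Write $r^{(d)}$ for $r$ without its last $d$ letters. We have $|x|+|v|+d\le m+1\le t$. So both ends of the link have the same $x$, and $xv$ is a suffix of $r^{(d)}$. Symmetrically, both ends of a left link have the same $y$.

\smallskip\noindent\emph{Claim. Two right links have different $x$, or two left links have different $y$.}

Suppose instead that all right links have $x=x^*$ and all left links have $y=y^*$. Take occurrences of $u$ in different components. Their copies of $v$ have contexts $(x,y)$ and $(x',y')$ with $x\ne x'$ and $y\ne y'$. A chain of $t$-links between them contains both left and right links. Somewhere in it, a left link and a right link are separated only by links that keep the context. So $(x^*,y^*)$ is a context.

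The first link that changes the context shows that $x=x^*$ or $y=y^*$. The last one shows that $x'=x^*$ or $y'=y^*$. Hence one of our two occurrences has $x^*$ and the other has $y^*$. In particular $x^*$ ends in $x_0$ and $y^*$ begins with $y_0$. The context $(x^*,y^*)$ therefore gives an occurrence of $u$ adjacent to both. This contradiction proves the claim.

\smallskip
By symmetry it suffices to treat the lengths $m$ that arise from two right links with different $x$. Form the trie of the reversals of all words $r^{(d)}$, where $r$ is right special of length $t$ and $0\le d\le2c$. It does not depend on $u$. It stores at most $4K(2c+1)$ words, so it has fewer than $8K(c+1)$ branching nodes.

The two links give words $r_1^{(d_1)}$ and $r_2^{(d_2)}$ with $d_1,d_2\le c$. They have a common suffix of some length $\lambda\in[m-c,m]$, preceded by different letters. For $j=0,\dots,c$, the words $r_1^{(d_1+j)}$ and $r_2^{(d_2+j)}$ then give a branching node at depth $\lambda-j$. So the trie has at least $c+1$ branching nodes with depths in $[m-2c,m]$.

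Consequently, a set of such lengths $m$ that are pairwise more than $2c$ apart has fewer than $8K$ elements. Every such length is within $2c$ of a member of a maximal set of this kind. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:width}}

The first inequality follows from Lemma~\ref{lem:easy}. By Lemmas~\ref{lem:phases} and~\ref{lem:few}, the lengths of all disconnected factors meet $O(K^2)$ scales, counting one more scale for length $1$. By Lemma~\ref{lem:scale}, $\kappa=O(K^4)$. Lemma~\ref{lem:kappa} and $K=s(w)+1\le2s(w)$ give the second inequality. \qed

\subsection{Discussion}

The bound on $\chi$ cannot be made linear. Start with a binary de Bruijn word containing every $x\in\{0,1\}^d$, and append a block $x\#x\$_x$ for each $x$, with distinct new letters $\$_x$. The resulting word has $s=O(2^d)$. The words $x_{i+1}\cdots x_d\#x_1\cdots x_i$ with $1\le i\le d$ are $d2^d$ distinct right extensions of the same length. So $\chi=\Omega(s\log s)$ on this family.

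\section{Result 2: The Expressible Relations}
\label{sec:char}

\subsection{Patterns and Cells}

Fix $r\ge1$ and $d\ge0$. A \emph{pattern} is a word $P=P_1\#\cdots\#P_r$, where each $P_i$ consists of letters of $\Sigma$ and pattern variables, and $\#$ is a separator. In computing $\chi(P)$ we treat the variables and the separator as letters. A \emph{substitution} $h$ maps variables to words over $\Sigma$ and fixes the letters of $\Sigma$.

\begin{definition}
Let $\mu:\Sigma^*\to M$ be a morphism to a finite monoid. A \textbf{$\mu$-cell} is given by a pattern $P$, a tuple $\mathbf n\in\N^d$, and a length $\ell_X\ge1$ and an element $m_X\in M$ for each variable $X$ of $P$. It is the set
\[
\bigl\{(h(P_1),\dots,h(P_r),\mathbf n)\ :\ |h(X)|=\ell_X\text{ and }\mu(h(X))=m_X\text{ for all }X\bigr\}.
\]
Its \textbf{width} is $\chi(P)$. The cell is \textbf{plain} if $M$ is trivial.
\end{definition}

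For example, the squares of length $2\ell$ form a plain cell with pattern $XX$. A single tuple is also a plain cell, with a pattern that has no variables. So every relation is a union of cells, and the restriction lies in bounding their width.

\subsection{The Characterization Theorem}

\begin{theorem}\label{thm:char}
Let $R\subseteq(\Sigma^*)^r\times\N^d$.
\begin{enumerate}
\item $R$ is expressible in $\Twl$ if and only if $R$ is r.e.\ and, for some $k$, is a union of plain cells of width at most $k$.
\item $R$ is expressible in $\Twlr$ if and only if $R$ is r.e.\ and, for some $k$ and some $\mu$, is a union of $\mu$-cells of width at most $k$.
\end{enumerate}
In both cases the condition on cells remains necessary if formulas may use arbitrary predicates on numbers and lengths.
\end{theorem}

\begin{proof}
We prove both parts at once. For the first, take $\mu$ trivial.

\smallskip\noindent{\bf Necessity.}
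Two words differ if and only if their lengths differ, or they have the forms $UaV$ and $UbV'$ with letters $a\ne b$. So negated word equations can be removed. Let $\mu$ recognize all the regular languages in the formula. After adding variables, the formula becomes a finite disjunction of existentially quantified conjunctions. The conjuncts are equations $Z=Z'Z''$, equations $Z=a$ with $a\in\Sigma$, conditions $\mu(Z)=m$, and conditions on numbers and lengths.

Fix one conjunction. Let its string variables be $Z_1,\dots,Z_\nu$, of which the first $r$ are free, and fix a solution. We find a cell inside $R$ that contains the corresponding tuple, with width bounded in terms of the conjunction.

Write the values of $Z_1,\dots,Z_\nu$ one after another, as the \emph{blocks} of a word $S$. An equation $Z=Z'Z''$ gives at most two substring equations of $S$. They match the blocks of $Z'$ and $Z''$ with the two parts of the block of $Z$. Consider the $\approx_1$-classes of all these substring equations. Call a class, and each of its positions, \emph{final} if the class contains the last position of a block. There are at most $\nu$ final classes.

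The last position of every side is final. So is the position just before a side, if there is one. Hence, if $i$ is not final, a side contains $i$ exactly when it contains $i+1$. It follows that
\begin{equation}\label{eq:shift}
\text{if $A$ is a class that is not final, then $A+1$ is a class.}
\end{equation}
Cut $S$ into pieces after every final position. Applying~\eqref{eq:shift} repeatedly from right to left shows that pieces ending in equivalent positions are equal words.

Introduce a pattern variable $X_A$ for each final class $A$, and let $h(X_A)$ be the piece that ends in a position of $A$. Let $g(Z)$ list the variables of the final positions in the block of $Z$, in order. Then $h(g(Z))$ is the value of $Z$, and $g(Z)=g(Z')g(Z'')$ for every equation $Z=Z'Z''$. For an equation $Z=a$, the word $g(Z)$ is a single variable with value $a$. Replace that variable by $a$ everywhere.

Let $Q=g(Z_1)\#\cdots\#g(Z_\nu)$. The substring equations of $S$, restricted to final positions, give substring equations of $Q$. They connect all the positions that come from one final class. At most $2\nu$ further equations of length one connect the separators and the equal constants. Also $\sigma(Q)\le\nu+1$. So $s(Q)$ is bounded in terms of the conjunction.

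By Theorem~\ref{thm:width}, $\chi(Q)$ is bounded too. By~\eqref{eq:mono}, so is the width of the prefix $P=g(Z_1)\#\cdots\#g(Z_r)$.

Now change the values $h(X)$ of the variables of $P$ arbitrarily, keeping their lengths and their images under $\mu$. Keep the values of the other pattern variables and of all numeric variables. The word equations still hold, since $g$ satisfies them. Every $Z_i$ keeps its length and its image under $\mu$, so the other conjuncts hold as well. The cell determined by $P$ and these data therefore lies in $R$. Nothing was assumed about the form of the conditions on numbers and lengths.

\smallskip\noindent{\bf Sufficiency.}
For a tuple $(x_1,\dots,x_r,\mathbf n)$ put $x=x_1\cdots x_r$. A \emph{certificate} prescribes
\begin{itemize}
\item the lengths $|x_1|,\dots,|x_r|$ and the tuple $\mathbf n$;
\item $k+1$ equalities $x[i,i+\ell)=x[j,j+\ell)$;
\item $k$ tests, each of the form $x[i,i+\ell)=a$ or $\mu(x[i,i+\ell))=m$.
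\end{itemize}
We allow $\ell=0$, so that unused items can be made trivially true. A certificate is coded by a tuple $\theta$ of natural numbers, of fixed arity. The set $R_\theta$ of tuples that satisfy it is finite and computable from $\theta$.

The relation $(x_1,\dots,x_r,\mathbf n)\in R_\theta$ is expressible with $\theta$ as numeric variables. Indeed, $Y=x[i,i+\ell)$ is expressed by
\[
\exists U,V:\ x_1\cdots x_r=UYV\ \wedge\ \len(U)=i\ \wedge\ \len(Y)=\ell ,
\]
and the choice of a test is a finite disjunction. No regular constraint is needed when $\mu$ is trivial.

Every cell of width at most $k$ has the form $R_\theta$. Its pattern has at most $k$ distinct symbols and is generated by at most $k+1$ equations, by~\eqref{eq:mono} and Lemma~\ref{lem:easy}. The prescribed lengths assign to each position of the pattern an interval of $x$, which is empty for a separator. The stretched equations say exactly that intervals belonging to the same symbol carry the same word. One test for each constant and each variable completes the certificate.

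Let $\Theta=\{\theta:R_\theta\subseteq R\}$. This set is r.e., because $R$ is r.e.\ and $R_\theta$ is finite and computable. By Theorem~\ref{thm:MS} it is expressible in $\Twl$. By hypothesis $R=\bigcup_{\theta\in\Theta}R_\theta$, so quantifying $\theta$ existentially expresses $R$. \qed
\end{proof}

\subsection{Discussion}

The quantified strings of a formula may be longer than any computable function of the input. They do not appear in Theorem~\ref{thm:char}, and a certificate inspects only the input. For an expressible language $L$, the set $L\cap\Sigma^n$ is a union of sets $R_\theta$ in which all positions and lengths are at most $n$. There are $n^{O(1)}$ such certificates. So every language expressible in $\Twlr$ has Boolean circuits of polynomial size, although it may be undecidable.

\section{Result 3: String-Number Conversion}
\label{sec:numstr}

We first show that a regular constraint and a length cannot single out a complicated word. Fix $\mu:\Sigma^*\to M$, and call two words \emph{similar} if they have the same length and the same image under $\mu$. The next lemma is a form of the familiar growth dichotomy for regular languages.

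\begin{lemma}\label{lem:similar}
There is a constant $D$, depending on $\mu$, such that every word $z$ with $s(z)>D$ is similar to at least $2^{|z|/D}\ge2$ words.
\end{lemma}

\begin{proof}
Read $z$ in the automaton with state set $M$, initial state $1$ and transitions $m\mapsto m\mu(a)$. Suppose first that, in every strongly connected component visited, each state has at most one transition that stays in the component. Then $z$ is a product of at most $|M|$ words with periods at most $|M|$ and at most $|M|$ single letters. So $s(z)=O(|M|^2)$.

Otherwise some visited state carries two loops, neither a prefix of the other. Taking powers, we obtain distinct loops $y_0,y_1$ of a common length $\ell$, bounded in terms of $\mu$. Split $z=z'z''$ at a visit to this state. By the pigeonhole principle in $M\times\Z/\ell\Z$, we can shorten $z'$ and $z''$ to words $\bar z'$ and $\bar z''$ of length less than $|M|\ell$, keeping their images and their lengths modulo $\ell$. For some $j\ge|z|/\ell-2|M|$, all $2^j$ words of $\bar z'\{y_0,y_1\}^j\bar z''$ are then similar to $z$. Since $|z|\ge s(z)$, a large enough $D$ works. \qed
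\end{proof}

For $x\in\{0,1\}^+$, the predicate $\numstr(i,x)$ holds if $x$ is a binary numeral for $i$, with leading zeros allowed.

\begin{theorem}\label{thm:numstr}
For $L\subseteq\{0,1\}^+$ let $R_L=\{(x,i):x\in L\text{ and }\numstr(i,x)\}$. The following are equivalent.
\begin{enumerate}
\item $R_L$ is expressible in $\Twl$.
\item $R_L$ is expressible in $\Twlr$.
\item $L$ is r.e.\ and has bounded width.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (3). Then $R_L$ is r.e., and its singletons are plain cells of bounded width. Theorem~\ref{thm:char} gives (1), and (1) trivially implies (2).

Assume (2). Then $L$ is r.e., and $R_L$ is a union of $\mu$-cells of width at most some $k$. A cell fixes both the number $i$ and the length of the numeral, so each of these cells has at most one element. Let $x=h(P)$ be the numeral of such a cell. Replacing some $h(X)$ by a different similar word would give a second element. By Lemma~\ref{lem:similar}, $s(h(X))\le D$ for every variable $X$ of $P$, where we may assume $D\ge1$. By Theorem~\ref{thm:width} and~\eqref{eq:morph},
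\[
s(x)\le2k+1+kD .
\]
A second application of Theorem~\ref{thm:width} bounds $\chi(x)$. \qed
\end{proof}

\begin{corollary}\label{cor:numstr}
The power predicate is expressible in $\Twl$. The predicate $\numstr$ is not expressible in $\Twlr$, even with arbitrary additional predicates on numbers and lengths.
\end{corollary}

\begin{proof}
The first statement is a case of Theorem~\ref{thm:MS}. A word containing all binary words of length $d$ has width at least $2^d$, so $\{0,1\}^+$ has unbounded width. The bound on the width in the proof above used only the condition on cells, which is necessary for arbitrary numerical predicates. \qed
\end{proof}

Ganesh and Berzish~\cite{GB} define $\numstr$ from $\pi$, word equations and length by a universal formula. Corollary~\ref{cor:numstr} shows that no existential formula does the same.

Over $\{0,1\}$, adding $\numstr$ to $\Twl$ makes every r.e.\ relation expressible, since $\numstr(i,1x)$ codes the string $x$ by the number $i$. The effect of adding conversion is thus exactly to remove the condition on cells from Theorem~\ref{thm:char}.

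\section{Result 4: Thin Languages and Infinite Words}
\label{sec:infinite}

A language has \emph{zero entropy} if its words have, in total, $2^{o(n)}$ distinct factors of length $n$.

\begin{theorem}\label{thm:thin}
Let $L\subseteq\Sigma^*$ have zero entropy, or at most one word of each length. Then $L$ is expressible in $\Twl$ if and only if it is expressible in $\Twlr$, if and only if it is r.e.\ and has bounded width.
\end{theorem}

\begin{proof}
As in Theorem~\ref{thm:numstr}, it suffices to bound $s(h(X))$ whenever $h(P)$ belongs to a $\mu$-cell contained in $L$ and $X$ occurs in $P$. Let $z=h(X)$ and suppose $s(z)>D$. At least $2^{|z|/D}\ge2$ words can replace $z$. They give distinct words of $L$ of the same length, which is impossible under the second hypothesis. They are also factors of words of $L$. Under the first hypothesis this bounds $|z|$, and hence $s(z)$. \qed
\end{proof}

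For example, every finite balanced binary word is a factor of a Sturmian word, and a Sturmian word has one right special factor of each length~\cite[Chapter~2]{Lothaire}. Balanced words thus have width at most $2$, and the language of all of them is expressible in $\Twl$.

Let $\mathbf x\in\Sigma^\omega$. It is \emph{recurrent} if each of its factors occurs infinitely often. The \emph{extension graph} of a factor $u$ has a left vertex $a$ for each factor $au$, a right vertex $b$ for each factor $ub$, and an edge for each factor $aub$. A recurrent word is \emph{eventually dendric} if this graph is a tree for all sufficiently long $u$~\cite{DP}.

\begin{theorem}\label{thm:infinite}
For $\mathbf x\in\Sigma^\omega$ the following are equivalent.
\begin{enumerate}
\item The set of prefixes of $\mathbf x$ is expressible in $\Twl$.
\item The set of prefixes of $\mathbf x$ is expressible in $\Twlr$.
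\item $\mathbf x$ is computable, and there are finitely many left-infinite words such that every right special factor of $\mathbf x$ is a suffix of one of them.
\end{enumerate}
These conditions imply that the number of factors of length $n$ is an affine function of $n$ for large $n$. If $\mathbf x$ is recurrent, they hold if and only if $\mathbf x$ is computable and eventually dendric.
\end{theorem}

\begin{proof}
The set of prefixes is r.e.\ exactly when $\mathbf x$ is computable. Any finitely many right extensions of $\mathbf x$ are right extensions of one prefix. Since $\Sigma$ is finite, the prefixes have bounded width exactly when the antichains of right special factors of $\mathbf x$ have bounded size.

The right special factors are closed under taking suffixes, so they form a locally finite rooted tree, if there are any. Its antichains have bounded size exactly when it has finitely many branching nodes, that is, when it is a finite union of chains. This is the second condition in (3). Theorem~\ref{thm:thin} now gives the equivalence.

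Assume that condition. Beyond some length, the tree is a disjoint union of finitely many infinite chains. Along each chain the set of following letters can only shrink, so it is eventually constant. Let $\delta(u)$ be the number of letters that follow $u$. The first difference of the number of factors is $\sum_{|u|=n}(\delta(u)-1)$, and so it is eventually constant.

Moreover, the extension graph of a long right special factor has one left vertex adjacent to all right vertices, and its other left vertices have degree one. It is therefore a tree. If $\mathbf x$ is recurrent, the extension graph of any factor that is not right special is a star. So $\mathbf x$ is eventually dendric.

Conversely, if the extension graph of $u$ is a tree, counting its edges gives $\sum_a(\delta(au)-1)=\delta(u)-1$, where $a$ ranges over the left vertices. Suppose this holds for all long $u$. Then the number of right special factors of each length is bounded, and each long one extends to the left to another. The long members of a finite antichain can thus be extended to distinct right special factors of one length. So antichains have bounded size. \qed
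\end{proof}

Theorem~\ref{thm:infinite} shows that all computable Sturmian and Arnoux--Rauzy words are expressible, since their right special factors form one chain. The Thue--Morse word is not, even with regular constraints, because the first difference of its factor complexity takes each of the values $2$ and $4$ infinitely often~\cite{Brlek}.

\section{Related Work}
\label{sec:related}

\subsection{Expressibility and Decidability in Theories of Strings}

B\"uchi and Senger~\cite{BS} proved that equality of length is not existentially definable by word equations. Karhum\"aki, Mignosi and Plandowski~\cite{KMP} developed general tools for inexpressibility, based on changing parts of a solution that the equation does not fix. Day, Ganesh, Grewal and Manea~\cite{DGGM} adapted this method to length and regular constraints and separated the resulting classes of languages.

The exchange of pieces in the proof of Theorem~\ref{thm:char} is the same idea, and the pattern constructed there is essentially a principal solution in the sense of Lentin~\cite{Lentin}. These methods give necessary conditions for expressibility. Theorem~\ref{thm:width} identifies the patterns that can arise, which turns the method into an exact criterion.

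Undecidability with length constraints was announced by Li (see the account in~\cite{MS}) and by Gambhir~\cite{Gambhir}. We use the version of Mansutti and Starchak~\cite{MS}. Decision problems for string-number conversion are studied in~\cite{GB,DGHMN,BDG,DHM}.

\subsection{Repetitiveness Measures and Symbolic Dynamics}

Systems of substring equations were studied by Gawrychowski et al.~\cite{GKRRW}, and as a compressed representation by Shibata and Bannai~\cite{SB}. A bidirectional macro scheme~\cite{SS} with $b$ phrases is such a system, so Theorem~\ref{thm:width} also gives $\chi=O(b^4)$. Suffixient sets were introduced by Depuydt et al.~\cite{DGLMP} and compared with other measures by Navarro, Romana and Urbina~\cite{NRU}.

The measure $\chi$ is at most a constant times the number of runs in the Burrows--Wheeler transform of the reversed word~\cite{DGLMP}. The theorem of Kempa and Kociumaka~\cite{KK} then bounds $\chi$ by $s$ times factors logarithmic in the length. Their proof counts one scale at a time, and Lemma~\ref{lem:scale} is a cruder estimate of that kind. The bound on the number of contributing scales, in Lemmas~\ref{lem:phases} and~\ref{lem:few}, is the new part. It needs more than a small attractor: the Thue--Morse words have attractors of bounded size, but their macro schemes grow logarithmically~\cite{BFIKMN}, and their width is unbounded.

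Lemma~\ref{lem:convex} adapts Cassaigne's formula for the second difference of factor complexity~\cite{Cassaigne}. Counting orbits against the lengths of generators is also familiar from systems of partial isometries~\cite{GLP}. Dendric languages were introduced, under the name of tree sets, by Berth\'e et al.~\cite{Tree}, and eventually dendric shifts by Dolce and Perrin~\cite{DP}. The description of the latter by special factors, reproved in Theorem~\ref{thm:infinite}, is essentially theirs.

\section{Conclusions and Future Work}
\label{sec:concl}

An r.e.\ relation is existentially expressible by word equations with length constraints exactly when it is a union of cells of bounded width. Regular constraints change only the words that may fill a cell. The criterion rules out string-number conversion and identifies the sets of numerals on which conversion can be eliminated. Among recurrent infinite words it selects the computable eventually dendric ones.

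Two questions remain. The largest width of a word with $s(w)\le s$ lies between $\Omega(s\log s)$ and $O(s^4)$, and we do not know its order. Also, the sufficiency proof passes through Diophantine representations and yields formulas of no practical use. It would be valuable to know which expressible relations have definitions in a decidable fragment.

\begin{thebibliography}{99}

\bibitem{BFIKMN} H.~Bannai, M.~Funakoshi, T.~I, D.~K\"oppl, T.~Mieno, and T.~Nishimoto. A separation of $\gamma$ and $b$ via Thue--Morse words. In \emph{SPIRE}, 2021.

\bibitem{Tree} V.~Berth\'e, C.~De~Felice, F.~Dolce, J.~Leroy, D.~Perrin, C.~Reutenauer, and G.~Rindone. Acyclic, connected and tree sets. \emph{Monatsh. Math.}, 176, 2015.

\bibitem{BDG} M.~Berzish, J.~D. Day, V.~Ganesh, M.~Kulczynski, F.~Manea, F.~Mora, and D.~Nowotka. String theories involving regular membership predicates: From practice to theory and back. arXiv:2105.07220.

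\bibitem{Brlek} S.~Brlek. Enumeration of factors in the Thue--Morse word. \emph{Discrete Appl. Math.}, 24, 1989.

\bibitem{BS} J.~R. B\"uchi and S.~Senger. Definability in the existential theory of concatenation and undecidable extensions of this theory. \emph{Z. Math. Logik Grundlag. Math.}, 34, 1988.

\bibitem{Cassaigne} J.~Cassaigne. Complexit\'e et facteurs sp\'eciaux. \emph{Bull. Belg. Math. Soc. Simon Stevin}, 4, 1997.

\bibitem{DGGM} J.~D. Day, V.~Ganesh, N.~Grewal, and F.~Manea. Formal languages via theories over strings. arXiv:2205.00475.

\bibitem{DGHMN} J.~D. Day, V.~Ganesh, P.~He, F.~Manea, and D.~Nowotka. The satisfiability of extended word equations: The boundary between decidability and undecidability. arXiv:1802.00523.

\bibitem{DGLMP} L.~Depuydt, T.~Gagie, B.~Langmead, G.~Manzini, and N.~Prezza. Suffixient sets. Preprint, 2023.

\bibitem{DP} F.~Dolce and D.~Perrin. Eventually dendric shift spaces. \emph{Ergodic Theory Dynam. Systems}, 41, 2021.

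\bibitem{DHM} A.~Draghici, C.~Haase, and F.~Manea. Sem\"enov arithmetic, affine VASS, and string constraints. arXiv:2306.14593.

\bibitem{FW} N.~J. Fine and H.~S. Wilf. Uniqueness theorems for periodic functions. \emph{Proc. Amer. Math. Soc.}, 16, 1965.

\bibitem{GLP} D.~Gaboriau, G.~Levitt, and F.~Paulin. Pseudogroups of isometries of $\mathbb R$ and Rips' theorem on free actions on $\mathbb R$-trees. \emph{Israel J. Math.}, 87, 1994.

\bibitem{Gambhir} S.~Gambhir. Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897.

\bibitem{GB} V.~Ganesh and M.~Berzish. Undecidability of a theory of strings, linear arithmetic over length, and string-number conversion. arXiv:1605.09442.

\bibitem{GKRRW} P.~Gawrychowski, T.~Kociumaka, J.~Radoszewski, W.~Rytter, and T.~Wale\'n. Universal reconstruction of a string. \emph{Theoret. Comput. Sci.}, 812, 2020.

\bibitem{KMP} J.~Karhum\"aki, F.~Mignosi, and W.~Plandowski. The expressibility of languages and relations by word equations. \emph{J. ACM}, 47, 2000.

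\bibitem{KK} D.~Kempa and T.~Kociumaka. Resolution of the Burrows--Wheeler transform conjecture. In \emph{FOCS}, 2020.

\bibitem{KP} D.~Kempa and N.~Prezza. At the roots of dictionary compression: String attractors. In \emph{STOC}, 2018.

\bibitem{Lentin} A.~Lentin. \emph{\'Equations dans les mono\"{\i}des libres}. Gauthier-Villars, 1972.

\bibitem{Lothaire} M.~Lothaire. \emph{Algebraic Combinatorics on Words}. Cambridge University Press, 2002.

\bibitem{MS} A.~Mansutti and M.~Starchak. Undecidability of word equations with length constraints via a ternary Euclidean algorithm. arXiv:2612.41401.

\bibitem{Mat} Yu.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{NRU} G.~Navarro, G.~Romana, and C.~Urbina. Smallest suffixient sets as a repetitiveness measure. In \emph{SPIRE}, 2025.

\bibitem{SB} H.~Shibata and H.~Bannai. String representation in suffixient set size space. Preprint, 2026.

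\bibitem{SS} J.~A. Storer and T.~G. Szymanski. Data compression via textual substitution. \emph{J. ACM}, 29, 1982.

\end{thebibliography}
\end{document}
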